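# Finite stabilization and undecidability of the CQ algorithm for the polyhedral split feasibility problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the CQ algorithm with variable step sizes for the split feasibility problem with polyhedral sets in Euclidean spaces, and ask whether it reaches the solution nearest to its starting point. The answer changes in the middle of the usual step size range $(0,2/L)$, where $L=\rho(A^*A)$. If the steps are bounded away from zero and do not exceed $1/L$, every orbit settles on fixed faces of both sets after finitely many iterations, without any nondegeneracy assumption. For algebraic data and steps, its limit can then be computed exactly. In contrast, for each rational $\theta\in(1,2)$ we construct a single rational problem on which the algorithm simulates a universal counter machine, whenever the steps exceed $\theta/L$ infinitely often and never equal it. In particular, with $L=1$ and a constant rational step $\gamma\in(0,2)$, convergence to the nearest solution is decidable if and only if $\gamma\le1$.

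**MSC:** Primary 90C25; 47J25; 03D35

**Keywords:** split feasibility problem; best approximation; variable step size; finite identification; undecidability

## 1 Introduction

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex subsets of Hilbert spaces, and let $A:H_1\to H_2$ be a nonzero bounded linear operator. The split feasibility problem (SFP) of Censor and Elfving [1] is to

$$\text{find } x\in C \text{ with } Ax\in Q. \tag{1.1}$$

We write $\Omega=C\cap A^{-1}Q$ and call the problem consistent if $\Omega\ne\emptyset$. Its standard solver is the CQ algorithm of Byrne [2]. With variable step sizes $\gamma_n>0$, it reads

$$x_{n+1}=P_C\big(x_n-\gamma_nA^*(I-P_Q)Ax_n\big),\quad n\ge0, \tag{1.2}$$

where

$$0<\liminf_{n\to\infty}\gamma_n\le\limsup_{n\to\infty}\gamma_n<2/L,\qquad L=\rho(A^*A). \tag{1.3}$$

For $A=I$ and $\gamma_n=1$, this is the method of alternating projections.

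On a consistent problem, (1.2) converges weakly to a solution, but the convergence theorem does not say which one. Xu [3] added an anchor $u$ and obtained strong convergence to the best approximation $P_\Omega u$. Wang and Xu [4] allowed variable steps, and Dang and Gao [5] added a relaxation. Tang and Liu [6] combined these features in the scheme

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C\big(t_nu+(1-t_n)(x_n-\gamma_nA^*(I-P_Q)Ax_n)\big). \tag{1.4}$$

They showed that $x_n\to P_\Omega u$ when (1.3) holds and

- (i) $0<\liminf\alpha_n\le\limsup\alpha_n<1$;
- (ii) $t_n\to0$ and $\sum t_n=\infty$;
- (iii) $|\gamma_{n+1}-\gamma_n|\to0$.

In finite dimensions (1.2) already converges in norm, so the role of the anchor is to select the limit. This suggests the following question.

*Given the data, the starting point and the step sizes, can one tell whether (1.2) reaches $P_\Omega x_0$ without an anchor?*

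We consider polyhedral $C$ and $Q$. The question is then tied to another one: do the active constraints eventually stop changing? Calamai and Moré [7] proved that they do for gradient projection when the limit $p$ is nondegenerate. Liang *et al.* [8] treated forward–backward methods under a similar assumption. For an objective $f$ and a constraint set $C$, nondegeneracy means $-\nabla f(p)\in\operatorname{ri}N_C(p)$. Without it, Burke and Moré [9] showed that the iterates enter the face exposed by $-\nabla f(p)$, and Fadili *et al.* [10] confined them between two strata. For a consistent SFP, however, $\nabla f(p)=0$. Every limit on the relative boundary of $C$ is degenerate, and the exposed face is all of $C$.

Predicting the output of an algorithm can also be much harder than solving the underlying problem. Fearnley and Savani [11] proved PSPACE-completeness for the simplex method with Dantzig's rule. Chatziafratis *et al.* [12] encoded polynomial-space computations in online gradient descent. General piecewise affine maps can simulate arbitrary computations [13, 14]. The maps in (1.2) are much more special, being nonexpansive descent steps for one convex function.

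We show that both questions have a sharp threshold at $1/L$.

- If $\inf\gamma_n>0$ and $\gamma_n\le1/L$, the active constraints always stabilize, and the tail of the orbit has a closed form (Theorem 1). For algebraic data and steps, the limit is exactly computable (Theorem 2).
- Suppose that the steps satisfy (1.3), exceed some $\theta/L>1/L$ infinitely often, and never equal it. Then the active constraints may change forever, and our question is undecidable on one fixed problem (Theorem 3). For constant steps above $1/L$, undecidability occurs even with $C=H_1$ (Theorem 4).

Thus the limit of alternating projections between two rational polyhedra can be computed exactly, while any fixed rational over-relaxation of one projection makes this impossible in general.

## 2 Preliminaries

From now on $H_1=\mathbb R^d$, the space $H_2$ is Euclidean, and $C,Q$ are nonempty polyhedra. We write $s^+=\max\{s,0\}$ and

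$$f(x)=\tfrac12\|(I-P_Q)Ax\|^2,\qquad \nabla f=A^*(I-P_Q)A,\qquad T_\gamma=P_C(I-\gamma\nabla f). \tag{2.1}$$

The gradient is $L$-Lipschitz, and (1.2) is $x_{n+1}=T_{\gamma_n}x_n$.

The projection onto a polyhedron $D$ is affine on each of finitely many polyhedral pieces. It can be evaluated by finitely many field operations and comparisons. For $p\in D$ and $\nu$ in the normal cone $N_D(p)$, the *critical cone* is the polyhedral cone

$$K(D,p,\nu)=\mathbb R_+(D-p)\cap\nu^\perp .$$

When $D$ is a cone, we use the following standard facts; see [15].

- (i) $P_D$ is positively homogeneous.
- (ii) $\langle x-P_Dx,y\rangle\le0$ for $y\in D$, with equality if $y=P_Dx$ or if $\pm y\in D$.
- (iii) If $\nu\in N_D(p)$, then $\langle\nu,p\rangle=0$ and $\pm p\in K(D,p,\nu)$.

In particular, if $C$ and $Q$ are cones, then $T_\gamma$ is positively homogeneous and $\|\nabla f(x)\|\le L\|x\|$.

Since $A(C)-Q$ is a polyhedron, $f$ attains its minimum on $C$. The next lemma is therefore a case of the forward–backward convergence theorem.

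**Lemma 2.1** ([16, Theorem 3.4]) *Under (1.3), the sequence (1.2) converges to a minimizer $p$ of $f$ on $C$. Thus $-\nabla f(p)\in N_C(p)$, and $p\in\Omega$ if the SFP is consistent.*

**Lemma 2.2** ([17, Lemma 2E.4]) *Let $D$ be a polyhedron, $\nu\in N_D(p)$ and $K=K(D,p,\nu)$. There is $\delta_0>0$ such that, for $\|w\|,\|\xi\|\le\delta_0$,*

$$\nu+\xi\in N_D(p+w)\iff\xi\in N_K(w).$$

We apply this both at the limit of an orbit and at a limiting direction.

**Lemma 2.3** *Let $p\in C$ and $0\le\lambda<L$ satisfy $\nu:=\lambda p-\nabla f(p)\in N_C(p)$. Assume that $\lambda=0$ or that $C$ is a cone. Define $\hat f$ and $\hat T_\gamma$ by (2.1) with the sets*

$$\hat C=K(C,p,\nu),\qquad \hat Q=K(Q,P_QAp,Ap-P_QAp).$$

*Then there is $\delta>0$ such that*

$$T_\gamma(p+z)=(1-\gamma\lambda)p+\hat T_\gamma z \tag{2.2}$$

*whenever $0<\gamma\le1/L$, $\|z\|\le\delta$ and $\operatorname{dist}(z,\hat C)\le\delta\gamma$.*

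*Proof* In Lemma 2.2, take $w=P_Ky$ and $\xi=(y-w)/\sigma$ with $\sigma>0$. This gives

$$P_D(p+\sigma\nu+y)=p+P_Ky\quad\text{if }\|y\|\le\delta_0\text{ and }\operatorname{dist}(y,K)\le\delta_0\sigma. \tag{2.3}$$

Applying (2.3) to $Q$ with $\sigma=1$, we get $\nabla f(p+z)=\nabla f(p)+\nabla\hat f(z)$ for small $z$.

Put $y=z-\gamma\nabla\hat f(z)$ and $\kappa=1-\gamma\lambda\ge1-\lambda/L>0$. Then $\|y\|\le2\delta$ and $\operatorname{dist}(y,\hat C)\le(1+L)\delta\gamma$. Either $\kappa=1$ or $C$ is a cone, so

$$T_\gamma(p+z)=P_C(\kappa p+\gamma\nu+y)=\kappa P_C\Big(p+\frac\gamma\kappa\nu+\frac y\kappa\Big).$$

For $\delta$ small, independently of $\gamma$, (2.3) shows that this equals $\kappa p+P_{\hat C}y$. $\square$

The next lemma explains the threshold $1/L$. Monotonicity of a Rayleigh quotient is a familiar tool for nonlinear power methods [18] and homogeneous gradient flows [19]. We need a two-sided form in which the quotient does not depend on the step size.

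**Lemma 2.4** *Let $C,Q$ be cones, let $0<\gamma\le1/L$, and put $R(x)=2f(x)/\|x\|^2\in[0,L]$. If $x\in C$ and $y=T_\gamma x$ are nonzero, then*

$$1-\gamma R(x)\le\frac{\langle x,y\rangle}{\|x\|^2}\le\frac{\|y\|}{\|x\|}\le1-\gamma R(y). \tag{2.4}$$

*Proof* Let $U=I-\gamma\nabla f$. By (ii), $\langle Uz,z\rangle=(1-\gamma R(z))\|z\|^2$ for $z\ne0$, and $\langle Ux,x\rangle\le\langle y,x\rangle$. This gives the first inequality. The second is the Cauchy–Schwarz inequality.

For all $z,z'$, (ii) also gives

$$\langle Uz,z'\rangle\le\langle(I-\gamma A^*A)z,z'\rangle+\gamma\langle P_QAz,P_QAz'\rangle,$$

with equality when $z=z'$. Because $\gamma L\le1$, the right side is a positive semidefinite bilinear form evaluated at $(z,P_QAz)$ and $(z',P_QAz')$. Hence

$$\|y\|^2=\langle Ux,y\rangle\le\langle Ux,x\rangle^{1/2}\langle Uy,y\rangle^{1/2}.$$

With $\sigma=\|y\|/\|x\|$, we obtain $\sigma^2\le(1-\gamma R(x))(1-\gamma R(y))\le\sigma(1-\gamma R(y))$. $\square$

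**Definition 2.1** A *terminal decomposition* of $x$ with base point $p$ is a representation $x=p+v_1+\dots+v_r$, with $0\le r\le d$ and nonzero orthogonal vectors $v_j$, together with numbers $0\le\lambda_1\le\dots\le\lambda_r\le L$, such that

$$T_\gamma\Big(p+\sum_js_jv_j\Big)=p+\sum_j(1-\gamma\lambda_j)s_jv_j \tag{2.5}$$

for all $\gamma\in(0,1/L]$ and all $1\ge s_1\ge\dots\ge s_r\ge0$. The points $p+\sum_js_jv_j$ with such coefficients form its *simplex*.

**Remark 2.1** Letting $\gamma\to0$ in (2.5) shows that the simplex lies in $C$. Also, (2.5) preserves the ordering of the coefficients. So if $x_N$ has a terminal decomposition and $0<a\le\gamma_n\le1/L$, then

$$x_n=p+\sum_{j=1}^r\pi_n(\lambda_j)v_j\quad(n\ge N),\qquad \pi_n(\lambda)=\prod_{k=N}^{n-1}(1-\gamma_k\lambda). \tag{2.6}$$

For $0\le\lambda<\mu\le L$, we have

$$0\le\pi_n(\mu)/\pi_n(\lambda)\le\big(1-a(\mu-\lambda)\big)^{n-N}\to0. \tag{2.7}$$

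We turn to the tools for long steps. A *two-counter machine* has a finite set $S$ of states, a halting state $h$, and counters $m_1,m_2\in\{0,1,2,\dots\}$. Each state other than $h$ carries an instruction of one of two types:

- increase $m_i$ by one and go to a given state;
- if $m_i=0$, go to one given state, and otherwise decrease $m_i$ by one and go to another.

A configuration is a triple $\mathsf c=(q,m_1,m_2)$ with $q\in S$.

**Lemma 2.5** ([20, Chapter 14]) *There is a universal two-counter machine. In particular, no algorithm decides from which configurations this machine reaches $h$.*

Fix this machine and view its transitions as directed edges. Subdivide each edge by two idle states, keeping the original operation on the first of the three new edges. The graph now has no loops, and any two states are joined by at most one edge, counting both directions.

We encode the counters by negative powers of two, a standard device in such simulations. Their *code* is

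$$z=(z_0,z_1,z_2)=(1,\,1+2^{-m_1},\,1+2^{-m_2})\in[1,2]^3.$$

Each edge $e$ receives a linear form $g_e$ and a linear map $B_e$ on $\mathbb R^3$. Coordinates not listed in the table are unchanged.

| Edge | $g_e(z)$ | $B_e$ |
|---|---|---|
| idle | $z_0$ | identity |
| increase $m_i$ | $z_0$ | $z_i\mapsto(z_0+z_i)/2$ |
| branch $m_i=0$ | $2z_i-3z_0$ | identity |
| decrease $m_i$ | $4z_0-2z_i$ | $z_i\mapsto2z_i-z_0$ |

Direct substitution gives the following property.

**(M)** In a state $q\ne h$ with code $z$, the edge $e$ taken by the machine has $g_e(z)\ge1$, and $B_ez$ is the next code. Any other edge $e'$ leaving $q$ has $g_{e'}(z)\le0$. Moreover, $B_ez\in[1,3]^3$ for every edge and every code.

To make a gradient act in one direction only, we use the $C^1$ function

$$\Gamma(a,s)=\tfrac12(a^+)^2-\tfrac12((a-s)^+)^2 .$$

It satisfies

$$\nabla\Gamma(a,0)=(0,a^+)\quad(a\in\mathbb R),\qquad \nabla\Gamma(0,s)=(0,0)\quad(s\ge0). \tag{2.8}$$

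We also use the fact that every rational positive semidefinite matrix equals $W^*W$ for a rational rectangular matrix $W$. Indeed, symmetric elimination writes it as $\sum_i d_iu_iu_i^*$ with rational $u_i$ and rational $d_i\ge0$, and each $d_i$ is a sum of rational squares. For an algebraic matrix, its square root is an algebraic choice of $W$.

**Lemma 2.6** *Let $0<\lambda<1$, let $\ell,\ell_1,\dots,\ell_k$ be rational linear forms on a Euclidean coordinate space $X$, and let $\psi=\frac12\sum_i\sigma_i(\ell_i^+)^2$ with $\sigma_i=\pm1$. Let $\varepsilon>0$ be rational with*

$$\varepsilon^2\Big(1+\|\ell\|^2+\sum_i\|\ell_i\|^2\Big)<\min\{\lambda,1-\lambda\}. \tag{2.9}$$

*Then there are a rational polyhedral cone $Q$ and a matrix $A$ on $H_1=X\times\mathbb R^2$ such that $L=1$, $A^{-1}Q=\{0\}\times[0,\infty)\times\{0\}$, and*

$$f(y,w,w')=\frac\lambda2\|y\|^2+\varepsilon^2\psi(y)+\frac{\varepsilon^2}2\big((\ell(y)-w)^+\big)^2+\frac12(w')^2. \tag{2.10}$$

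*The matrix $A$ is rational if $\lambda$ is rational, and algebraic if $\lambda$ is algebraic.*

*Proof* By (2.9), the quadratic form $\lambda\|y\|^2-\varepsilon^2\sum_{\sigma_i=-1}\ell_i(y)^2$ is positive definite. Write it as $\|Wy\|^2$. Let $Ax\in Q$ be the system

$$Wy=0,\qquad w'=0,\qquad \varepsilon\sigma_i\ell_i(y)\le0\ \ (1\le i\le k),\qquad \varepsilon(\ell(y)-w)\le0,$$

whose left sides are the rows of $A$. Its solution set is as stated. The identity $((-s)^+)^2-s^2=-(s^+)^2$ gives (2.10). Finally, by (2.9),

$$\|A(y,w,w')\|^2=\lambda\|y\|^2+\varepsilon^2\sum_{\sigma_i=1}\ell_i(y)^2+\varepsilon^2(\ell(y)-w)^2+(w')^2\le\|(y,w,w')\|^2,$$

with equality on the $w'$-axis. $\square$

## 3 Main results

We begin with steps that do not exceed $1/L$. Here the SFP need not be consistent.

**Theorem 1** *Let $C,Q$ be nonempty polyhedra, and let $0<a\le\gamma_n\le1/L$ for all $n$. Let $\{x_n\}$ be generated by (1.2) from any $x_0$, and let $p$ be its limit.*

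- (i) *Some iterate $x_N$ has a terminal decomposition with base point $p$ and all $\lambda_j>0$. In particular,*

$$x_n=p+\sum_{j=1}^r\Big(\prod_{k=N}^{n-1}(1-\gamma_k\lambda_j)\Big)v_j\quad\text{for all }n\ge N.$$

- (ii) *For every affine function $\ell$, the sign of $\ell(x_n)$, taken in $\{-1,0,1\}$, is eventually constant. Consequently, $x_n$ eventually stays in the relative interior of one face of $C$, and $P_QAx_n$ in the relative interior of one face of $Q$.*

*Proof* Steps 1–3 prove the following claim by induction on $\dim C$.

*If $C$ and $Q$ are cones, then some iterate has a terminal decomposition with base point $0$.*

After discarding $x_0$, we may assume that all iterates lie in $C$. If one of them is zero, the claim holds with $r=0$. This covers $\dim C=0$. We therefore assume that all iterates are nonzero.

*Step 1. We find an invariant ray.* By (2.4), the sequence $R(x_n)$ is nonincreasing. Let $\lambda\in[0,L]$ be its limit.

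Suppose that $\lambda=L$. Then $\langle\nabla f(x_0),x_0\rangle=L\|x_0\|^2$. Since $\|\nabla f(x_0)\|\le L\|x_0\|$, we get $\nabla f(x_0)=Lx_0$. The claim holds with $r=1$, $v_1=x_0$ and $\lambda_1=L$.

Now let $\lambda<L$. By (2.4), both $\langle x_n,x_{n+1}\rangle/\|x_n\|^2$ and $\|x_{n+1}\|/\|x_n\|$ equal $1-\gamma_n\lambda+o(1)$. Expanding the square gives

$$\frac{\|x_{n+1}-(1-\gamma_n\lambda)x_n\|}{\|x_n\|}\to0.$$

Choose a subsequence with $x_{n_k}/\|x_{n_k}\|\to v$ and $\gamma_{n_k}\to\bar\gamma\ge a$. Then $v\in C$ is a unit vector and $T_{\bar\gamma}v=(1-\bar\gamma\lambda)v$. The factor $1-\bar\gamma\lambda$ is positive, so

$$\nu:=\lambda v-\nabla f(v)\in N_C(v).$$

*Step 2. We split the iteration near this ray.* Apply Lemma 2.3 at $v$ to obtain $\hat C,\hat Q,\hat T_\gamma$ and $\delta$. Put $C_1=\hat C\cap v^\perp$. This polyhedral cone lies in $(\operatorname{span}C)\cap v^\perp$, so $\dim C_1<\dim C$.

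We check that $\hat T_\gamma$ maps $C_1$ into itself. Write $Av=b+b'$ with $b=P_QAv$. Then $\pm b\in\hat Q$, $b'\perp\hat Q$ and $A^*b'=\nabla f(v)$. For $z\in C_1$, it follows that

$$\langle\nabla\hat f(z),v\rangle=\langle(I-P_{\hat Q})Az,\,b+b'\rangle=\langle Az,b'\rangle=\langle z,\lambda v-\nu\rangle=0.$$

Since $\pm v\in\hat C$, we obtain $\langle\hat T_\gamma z,v\rangle=\langle z-\gamma\nabla\hat f(z),v\rangle=0$, as required.

Hence $\hat T_\gamma$ agrees on $C_1$ with the CQ map $T^1_\gamma$ of the problem $(C_1,\hat Q,A)$. By (2.2) and homogeneity, for $0<\gamma\le1/L$,

$$T_\gamma(cv+z)=(1-\gamma\lambda)cv+T^1_\gamma z\quad\text{if }c\ge0,\ z\in C_1,\ \|z\|\le\delta c. \tag{3.1}$$

*Step 3. We trap the orbit in the region of (3.1).* Since $\gamma_{n_k}\ge a$, (2.2) applies to $x_{n_k}/\|x_{n_k}\|$ for large $k$. It gives

$$x_{n_k+1}/\|x_{n_k}\|=(1-\gamma_{n_k}\lambda)v+u_k,\qquad u_k\in\hat C,\quad u_k\to0.$$

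Here $u_k-\langle u_k,v\rangle v\in C_1$ and $1-\gamma_{n_k}\lambda\ge1-\lambda/L>0$. So for some index $n=n_0$,

$$x_n=c_nv+z_n,\qquad c_n>0,\quad z_n\in C_1,\quad \|z_n\|\le\delta c_n. \tag{3.2}$$

If (3.2) holds at $n$, then (3.1) gives $c_{n+1}=(1-\gamma_n\lambda)c_n$ and $z_{n+1}=T^1_{\gamma_n}z_n$. On the other hand, (2.4) and $R(x_{n+1})\ge\lambda$ give

$$\|x_{n+1}\|\le(1-\gamma_n\lambda)\|x_n\|.$$

Thus $\|x_n\|^2/c_n^2=1+\|z_n\|^2/c_n^2$ does not increase, and (3.2) holds for all $n\ge n_0$.

By the induction hypothesis, some $z_N$ with $N\ge n_0$ has a terminal decomposition $z_N=v_1+\dots+v_r$ for $T^1_\gamma$, with numbers $\lambda_j$. Its simplex lies in $C_1$, so each $v_j$ is orthogonal to $v$. If $r\ge1$, then $\lambda_1\ge\lambda$. Otherwise (2.6) and (2.7) would give

$$\frac{\|z_n\|}{c_n}\ge\frac{\pi_n(\lambda_1)\|v_1\|}{\pi_n(\lambda)c_N}\to\infty,$$

contrary to (3.2).

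For $1\ge s_0\ge s_1\ge\dots\ge s_r\ge0$, the point $z=\sum_{j\ge1}s_jv_j$ belongs to $C_1$. By orthogonality, $\|z\|\le s_0\|z_N\|\le\delta s_0c_N$. So (3.1) applies to $s_0c_Nv+z$. Placing the pair $(c_Nv,\lambda)$ before the pairs $(v_j,\lambda_j)$ therefore gives a terminal decomposition of $x_N$. The claim is proved.

*Step 4. We pass to general polyhedra.* By Lemma 2.1, Lemma 2.3 applies at the limit $p$ with $\lambda=0$. Put $z_n=x_n-p$. For large $n$ we have $\|z_n\|\le\delta\min\{1,a\}$, and hence $z_{n+1}=\hat T_{\gamma_n}z_n$.

Apply the claim to this tail. Some $z_N$ has a terminal decomposition for $\hat T_\gamma$ with base point $0$. The points of its simplex lie in $\hat C$ and have norm at most $\|z_N\|\le\delta$. By (2.2), translation by $p$ gives a terminal decomposition of $x_N$. No $\lambda_j$ is zero, because $z_n\to0$ and the $v_j$ are orthogonal. This proves (i).

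*Step 5. We prove (ii).* After grouping equal $\lambda_j$, (2.6) expresses $\ell(x_n)$ as a finite linear combination of sequences $\pi_n(\mu)$ with distinct $\mu\in[0,L]$. If all coefficients vanish, the sign is zero. Otherwise take the least $\mu$ with a nonzero coefficient. If $\mu<L$, this term eventually dominates, by (2.7). If $\mu=L$, it is the only term, and $\pi_n(L)$ is either always positive or eventually zero.

Applying this to the inequalities defining $C$ proves the assertion about $x_n$. It also shows that $x_n$ eventually stays in one polyhedral piece on which $P_QA$ is affine. On that piece, the inequalities defining $Q$, evaluated at $P_QAx$, are affine in $x$. Their signs therefore stabilize as well. $\square$

A terminal decomposition does not refer to the future step sizes. It can therefore serve as a stopping certificate.

**Theorem 2** *In the setting of Theorem 1, suppose that the entries of $A$ and $x_0$, the coefficients defining $C$ and $Q$, and all $\gamma_n$ lie in a field $\mathbb F$ of real algebraic numbers. Then $p\in\mathbb F^d$. There is an algorithm that reads the data and finitely many step sizes, stops, and returns $p$ exactly. For a consistent problem, it also decides whether $p=P_\Omega x_0$.*

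*Proof* The iterates lie in $\mathbb F^d$ and can be computed exactly. For $N=0,1,2,\dots$, test whether $x_N$ has a terminal decomposition with all $\lambda_j>0$. This is a first-order sentence over the reals with algebraic coefficients, because $r\le d$, $L$ is algebraic, and $(\gamma,x)\mapsto T_\gamma x$ is semialgebraic. Such sentences are decidable by Tarski's theorem [21].

By Theorem 1, some test succeeds. Whenever a test succeeds, (2.6) shows that the base point of the decomposition is the limit $p$.

We recover $p$ by polynomial extrapolation, as in [22]. Choose a rational $\gamma\in(0,1/L]$ and put $\mu_j=1-\gamma\lambda_j\neq1$. Compute

$$y_k=T_\gamma^kx_N=p+\sum_j\mu_j^kv_j\in\mathbb F^d,\qquad 0\le k\le d+1.$$

Consider the linear system

$$\sum_{k=0}^dc_k=1,\qquad\sum_{k=0}^dc_k(y_{k+1}-y_k)=0.$$

The coefficients of the polynomial $\prod_j(t-\mu_j)/(1-\mu_j)$ solve it. Gaussian elimination therefore finds a solution in $\mathbb F$. For any solution, orthogonality of the $v_j$ gives $\sum_kc_k\mu_j^k=0$ for every $j$. Hence $p=\sum_kc_ky_k\in\mathbb F^d$.

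Finally, $\Omega$ is a polyhedron, so $P_\Omega x_0$ can be computed exactly and compared with $p$. $\square$

Next we show that both theorems fail above $1/L$. In the following problem, a short step only rescales the iterate, while a long step executes one transition of the machine in Lemma 2.5.

**Theorem 3** *Let $\theta\in(1,2)$ be algebraic. There are a consistent SFP with polyhedral cones $C,Q$, algebraic data and $L=1$, and a computable map from configurations $\mathsf c$ to rational points $x(\mathsf c)\in C$, with the following property. Suppose that $\{\gamma_n\}$ satisfies (1.3) and*

$$\gamma_n\ne\theta\ \text{ for all }n,\qquad \gamma_n>\theta\ \text{ for infinitely many }n.$$

*Then the sequence (1.2) with $x_0=x(\mathsf c)$ converges to $P_\Omega x_0$ if and only if the machine does not halt from $\mathsf c$. In that case, the smallest face of $C$ containing $x_n$ changes infinitely often. If $\theta$ is rational, the data can be taken rational.*

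*Proof* Put $\lambda=1/\theta$.

*Step 1. We construct the problem.* Let $\Xi=(\mathbb R^3)^S$, with one block for each state. Let $\Xi_+$ be its nonnegative orthant, and let $E_q:\mathbb R^3\to\Xi$ be the inclusion of block $q$. Define the symmetric matrices

$$J=\sum_{e=(q,q')}\big(E_{q'}B_eE_q^*+E_qB_e^*E_{q'}^*\big),\qquad G=I-\eta J.$$

Let $b\ge1$ be an integer bounding the absolute row sums of $J$. For rational $0<\eta\le1/(4b)$, we have $G\succeq\frac12I$. Write $G=V^*V$ with a rational matrix $V:\Xi\to X$, and put

$$\xi(y)=G^{-1}V^*y.$$

Then $\xi(V\zeta)=\zeta$ and $\|\xi(y)\|\le\sqrt2\|y\|$. We denote block $q$ of $\xi(y)$ by $\xi_q(y)$.

For an edge $e=(q,q')$, let $o_e\in\Xi$ have entries $0$ in blocks $q,q'$ and entries $1$ elsewhere. Define

$$\psi(y)=\sum_{e=(q,q')}\Gamma\big(g_e(\xi_q(y)),\,\langle o_e,\xi(y)\rangle\big),$$

and let $\ell(y)$ be the first entry of $\xi_h(y)$.

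The function $\psi$ has the form required in Lemma 2.6. The number of its linear forms is fixed, and their norms and $\|\ell\|$ are bounded independently of $\eta$. We can therefore fix a rational $\varepsilon\in(0,1)$ satisfying (2.9) for all admissible $\eta$, and then set

$$\eta=\varepsilon^2/(4b).$$

Take $A$ and $Q$ from Lemma 2.6, and let $C=V(\Xi_+)\times\mathbb R^2$. Then $\Omega=\{0\}\times[0,\infty)\times\{0\}$. For a configuration $\mathsf c$ with state $q$ and code $z$, put

$$x(\mathsf c)=(VE_qz,0,0).$$

Clearly $P_\Omega x(\mathsf c)=0$.

*Step 2. We compute one iteration.* Let $q\ne h$. Let $e=(q,q')$ be the edge taken from $\mathsf c$, and let $\mathsf c'$ be the next configuration, with code $z'=B_ez$. We claim that

$$T_\gamma x(\mathsf c)=\begin{cases}(1-\gamma\lambda)\,x(\mathsf c),&0<\gamma<\theta,\\ \eta(\gamma\lambda-1)\,x(\mathsf c'),&\gamma>\theta.\end{cases} \tag{3.3}$$

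Let $y=VE_qz$ and consider the terms of $\psi$ at $y$. For an edge not leaving $q$, the first argument of $\Gamma$ is zero and the second is nonnegative. For an edge leaving $q$, the second argument is zero. By (2.8) and (M),

$$\nabla\psi(y)=g\,VG^{-1}o_e,\qquad g:=g_e(z)\ge1.$$

Also $\ell(y)=0$. Hence (2.10) gives

$$\nabla f(x(\mathsf c))=(\lambda y+\varepsilon^2g\,VG^{-1}o_e,\,0,\,0).$$

It remains to project $(1-\gamma\lambda)y-\gamma\varepsilon^2g\,VG^{-1}o_e$ onto $V(\Xi_+)$. By the optimality conditions, the projection is $V\zeta$ if

$$\zeta\ge0,\qquad \mu:=G\zeta-(1-\gamma\lambda)GE_qz+\gamma\varepsilon^2g\,o_e\ge0,\qquad\langle\mu,\zeta\rangle=0. \tag{3.4}$$

For $\gamma<\theta$, take $\zeta=(1-\gamma\lambda)E_qz$. Then $\mu=\gamma\varepsilon^2g\,o_e$, and (3.4) holds.

For $\gamma>\theta$, put $\kappa=\gamma\lambda-1\in(0,\gamma)$ and take $\zeta=\kappa\eta E_{q'}z'$. Then

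$$\mu=\kappa(\omega-\eta J\omega)+\gamma\varepsilon^2g\,o_e,\qquad\omega=E_qz+\eta E_{q'}z'.$$

The entries of $\omega$ lie in $[0,2]$. Those of $\eta J\omega$ thus have absolute value at most $2\eta b=\varepsilon^2/2$. We check $\mu$ block by block.

- Block $q'$ equals $\kappa\eta(z'-B_ez)=0$, because there are no loops and $e$ is the only edge joining $q$ and $q'$.
- In block $q$, every entry is at least $\kappa(1-\varepsilon^2/2)>0$.
- In the other blocks, every entry is at least $\gamma\varepsilon^2-\kappa\varepsilon^2/2>0$.

So (3.4) holds again, and (3.3) follows.

*Step 3. We identify the limit.* By (3.3) and positive homogeneity, until the halting state is reached, each $x_n$ is a positive multiple of $x(\mathsf c_n)$ for a configuration $\mathsf c_n$. The configuration advances by one transition exactly when $\gamma_n>\theta$. There are infinitely many such steps, so the whole run is simulated.

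Write $x_n=(y_n,w_n,w_n')$. By (2.10), for every $n$,

$$w_{n+1}=w_n+\gamma_n\varepsilon^2(\ell(y_n)-w_n)^+\ge w_n. \tag{3.5}$$

By Lemma 2.1, $x_n$ converges to a point $(0,w_\infty,0)\in\Omega$.

If the machine never halts, then $w_n=0$ for all $n$, and the limit is $0=P_\Omega x_0$. The smallest face containing $x_n$ is $VE_q(\mathbb R^3_+)\times\mathbb R^2$, where $q$ is the current state. It changes at every long step.

If the machine halts, then at some index $w_n=0$ and $\ell(y_n)>0$. By (3.5), $w_\infty\ge w_{n+1}>0$. The limit therefore differs from $P_\Omega x_0$. $\square$

For a constant step, the projection onto $C$ is not needed. Gradient descent on a convex piecewise quadratic function already suffices.

**Theorem 4** *Let $\gamma\in(1,2)$ be rational. There are a consistent rational SFP with $C=H_1$, a polyhedral cone $Q$ and $L=1$, and a computable map from configurations to rational points $x(\mathsf c)$, with the following property. The sequence (1.2) with $\gamma_n=\gamma$ and $x_0=x(\mathsf c)$ converges to $P_\Omega x_0$ if and only if the machine does not halt from $\mathsf c$.*

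*Proof* Take $\lambda=1/\gamma$ and $X=\Xi$. Put $\tau_e(z)=6g_e(z)-3z_0$. By (M), among the edges leaving the current state, the edge taken has $\tau_e(z)\ge3$ and any other has $\tau_e(z)\le-3$. For these edges we therefore have

$$\big(\tau_e(z)+(B_ez)_i\big)^+-\tau_e(z)^+=\begin{cases}(B_ez)_i,&e\text{ is taken},\\0,&\text{otherwise}.\end{cases} \tag{3.6}$$

Write $y_q$ for block $q$ of $y$, and $y_{q,i}$ for its entries. Apply Lemma 2.6 with $\ell(y)=y_{h,0}$ and

$$\psi(y)=\sum_{e=(q,q')}\sum_{i=0}^2\Big[\Gamma\big(\tau_e(y_q),\,y_{q',i}\big)-\Gamma\big(\tau_e(y_q)+(B_ey_q)_i,\,y_{q',i}\big)\Big].$$

Put $x(\mathsf c)=(E_qz,0,0)$, so that $P_\Omega x(\mathsf c)=0$. For $q\neq h$, (2.8) and (3.6) give $\nabla\psi(E_qz)=-E_{q'}z'$, where $q',z'$ describe the next configuration $\mathsf c'$. Since $\gamma\lambda=1$, we obtain

$$T_\gamma x(\mathsf c)=\gamma\varepsilon^2x(\mathsf c').$$

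Each iteration thus executes one transition. Formula (3.5) still holds, and the limit is identified as in Step 3 of the preceding proof. $\square$

We can now answer the question of Section 1.

**Corollary 3.1** *Fix a computable sequence $\{\gamma_n\}$ of positive rationals satisfying (1.3) with $L=1$. Consider the following decision problem: given a consistent polyhedral SFP with algebraic data and $L=1$, and an algebraic point $x_0$, does (1.2) converge to $P_\Omega x_0$?*

- (i) *It is decidable if $\gamma_n\le1$ for all large $n$.*
- (ii) *It is undecidable if $\limsup\gamma_n>1$, even for one fixed pair of polyhedral cones and $A=I$.*

*If $\{\gamma_n\}$ takes finitely many values, these cases are exhaustive, and rational cones and starting points suffice in (ii).*

*Proof* For (i), compute the finitely many initial iterations and apply Theorem 2 to the tail. Then compare its limit with $P_\Omega x_0$.

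For (ii), choose an irrational algebraic $\theta\in(1,\limsup\gamma_n)$. If the steps take finitely many values, choose instead a rational $\theta$ in this interval that is not one of them. Theorem 3 and Lemma 2.5 give undecidability on one fixed problem.

It remains to replace $A$ by the identity. Write $I-A^*A=W^*W$, with $W$ rational when $A$ is. Then $Mx=(Ax,Wx)$ is an isometry. Put $\tilde C=M(C)$ and $\tilde Q=Q\times\mathbb R^k$, where $k$ is the number of rows of $W$. Since $P_{\tilde C}=MP_CM^*$, we have

$$P_{\tilde C}\big((1-\gamma)I+\gamma P_{\tilde Q}\big)Mx=MT_\gamma x.$$

Moreover, $\tilde C\cap\tilde Q=M\Omega$ and $P_{M\Omega}Mx_0=MP_\Omega x_0$. The two problems therefore have the same answer. $\square$

**Remark 3.1** Theorem 1 needs neither the nondegeneracy assumed in [7, 8] nor any condition on $\gamma_{n+1}-\gamma_n$. The final face may be larger than the smallest face containing the limit, and we give no bound on $N$. The proof is unchanged if a linear term is added to $f$, provided that the minimum on $C$ is attained: Lemma 2.1 still applies, and in Step 4 the linear term only changes $\nu$. Taking $Q=\{0\}$, we obtain finite stabilization of gradient projection, with steps in $[a,1/L]$, for every solvable convex quadratic program whose Hessian has norm $L>0$.

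**Remark 3.2** The undecidability concerns exact properties of the orbit. On a consistent problem with all steps in $(0,2/L)$, Fejér monotonicity gives $\|x_n-p\|\le2\operatorname{dist}(x_n,\Omega)$, so the limit can still be approximated to any accuracy. The simulation of machines by piecewise affine maps is classical [13, 14], and squared terms with small weights were used in [23] to encode finite circuits in nonconvex quadratic programs. What Theorems 3 and 4 add is an unbounded simulation inside a convergent descent method for a fixed convex problem.

## 4 Conclusions

The usual convergence theory of the CQ algorithm treats the whole interval $(0,2/L)$ alike. For polyhedral problems, its two halves behave differently. With steps bounded away from zero and at most $1/L$, every orbit eventually follows a closed formula, and algebraic data and steps give an exactly computable limit. With recurring steps only slightly longer, the algorithm can perform arbitrary computations. No procedure can then recognize all the starting points from which it finds the best approximation, a selection that the anchor in (1.4) guarantees. We have not treated sequences that exceed $1/L$ infinitely often while $\limsup\gamma_n=1/L$, nor the relaxed iteration with a general constraint set $C$.
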